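# The Number of Conditional Moments Needed for Efficient Estimation of Diffusions Over a Fixed Time Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional diffusion with $p$ unknown parameters in its diffusion matrix is observed at high frequency over a fixed time interval. Martingale estimating functions are formed from the conditional moments of $N$ base functions, and $N=d(d+3)/2$ is known to suffice for efficiency. We determine the smallest possible $N$. For every non-degenerate model it is $d+p$, attained by base functions whose gradients are Hölder continuous of every order below one. If the base functions must be smooth off a closed null set, then for generic analytic models it is the larger of $d+p$ and $\lceil \frac{p}{p+1}\cdot\frac{d(d+3)}{2}\rceil$. For a scalar parameter and $d\ge 2$, this is half the known number, rounded up. In both cases we obtain exact martingale estimating functions whose consistent roots have the optimal mixed normal limit.

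## 1 Introduction

The likelihood of a discretely observed diffusion is rarely available, and martingale estimating functions are a standard substitute, see Bibby and Sørensen (1995) and Kessler and Sørensen (1999). They are unbiased at every sampling frequency. Their cost is a list of conditional moments, each of which must be computed exactly. This paper asks how short the list can be without loss of efficiency.

We consider the $d$-dimensional equation
$$dX_t=a(X_t)\,dt+b(X_t;\theta)\,dW_t,\qquad \theta\in\Theta\subseteq\mathbb R^p,\tag{1.1}$$
observed at the times $i/n$, $i=0,\dots,n$, and estimating functions
$$G_n(\theta)=\sum_{i=1}^n g(1/n,X_{i/n},X_{(i-1)/n};\theta),\qquad g(t,y,x;\theta)=A(t,x;\theta)\big(f(y;\theta)-\phi^t_\theta f(x;\theta)\big).\tag{1.2}$$
Here $\phi_\theta^tf(x;\theta)=\mathbb E_\theta(f(X_t;\theta)\mid X_0=x)$. The *base* $f$ takes values in $\mathbb R^N$, and $A$ is a $p\times N$ matrix of weights.

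For $d=p=1$, Jakobsen and Sørensen (2017) found conditions for rate optimality and efficiency under this sampling scheme. They noted that two base functions $f(y;\theta)$ can meet them, and anticipated a similar multivariate theory. What replaces the number two?

The best answer known to us is due to Jacobsen (2002). He showed that small $\Delta$-optimality is achieved at the critical dimension
$$J=d(d+3)/2,$$
whatever the value of $p$. The same number appears in the efficiency theory of Sørensen (2024). These results use bases whose first and second derivatives are linearly independent, such as the monomials of degrees one and two. Such a base serves all models at once, so it may be larger than a given model requires.

We show that the minimum for a given model is $d+p$. Among bases that are smooth off a closed null set, the minimum for a generic analytic model is
$$N^*=\max\Big\{d+p,\ \Big\lceil \frac{p}{p+1}\,J\Big\rceil\Big\}.\tag{1.3}$$
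Both savings come from letting the base depend on $\theta$. Without that freedom, $J$ is in general the minimum. All three numbers equal two when $d=p=1$.

To explain (1.3), put $c=bb^*$ and $h^k=c^{-1}(\partial_{\theta_k}c)c^{-1}$, and let $h=(h^1,\dots,h^p)$. For smooth bases, the conditions for rate optimality and efficiency read
$$A\,\partial_\mu f=0,\qquad A\,\partial_\mu\partial_\nu f=h_{\mu\nu},\qquad 1\le\mu,\nu\le d,\tag{1.4}$$
with $A=A(0,x;\theta)$. Earlier work solves these linear equations for $A$. We regard them as $pJ$ nonlinear differential equations for the $(p+1)N$ entries of $A$ and $f$ together.

The system resembles that of isometric embedding. We borrow the algebraic inversion of Nash (1956), the iteration of Moser (1961), and the reduction to a Cauchy problem of Janet (1926) and Cartan (1927). A close geometric precedent is Amari and Armstrong (2014). They showed by counting derivatives that generic metrics are not Hessian when $d\ge3$. They and, independently, Bryant showed that analytic metrics are locally Hessian when $d=2$, which solves (1.4) locally for $d=2$, $p=1$ and definite $h$. Our base of size $d+p$ rests on a linear variant of the Lusin-type theorems of Alberti (1991), Francos (2012) and Hajłasz and Mirra (2013).

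Section 2 fixes the setting. Section 3 states the results, and Section 4 gives examples. Section 5 deduces the theorems from four main lemmas and then proves the lemmas. Auxiliary results are collected in Appendix A.

## 2 Preliminaries

### 2.1 Model and Observations

The set $\Theta$ is open, $W$ is a $d$-dimensional Wiener process generating the filtration, and $X_0$ is fixed. We write $X_i^n=X_{i/n}$ and denote the true parameter by $\theta_0$. A star denotes transposition, and $Q[\zeta]=\zeta^*Q\zeta$. Expressions such as $h[\zeta]$ and $\operatorname{tr}(hc)$ are vectors in $\mathbb R^p$. Smooth means $C^\infty$. Constants $C$ may depend on a compact, convex set $K\subseteq\Theta$ containing the parameter values in question.

### 2.2 Assumptions

The following is in force throughout.

**Assumption 2.1.**

(i) The functions $a$ and $b$ are smooth. On each set $\mathbb R^d\times K$ they are bounded, as is each of their derivatives, and $c$ is uniformly positive definite.

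(ii) For every $\theta$ and almost every $x$, the matrices $h^1(x;\theta),\dots,h^p(x;\theta)$ are linearly independent, and some linear combination of them is invertible. ⋄

Part (ii) implies that $d+p\le J$. It also implies that the random information matrix
$$\mathcal I(\theta)_{kl}=\tfrac12\int_0^1\operatorname{tr}(h^kc\,h^lc)(X_s;\theta)\,ds$$
is almost surely positive definite. The optimal limit of $\sqrt n(\hat\theta_n-\theta_0)$ is $\mathcal I(\theta_0)^{-1/2}Z$, where $Z$ is standard normal and independent of $X$, see Genon-Catalot and Jacod (1993) and Gobet (2001).

### 2.3 Efficient Bases

A base is any Borel function $f$ of polynomial growth in $y$. The weights are arbitrary Borel functions, so the optimal weights of Godambe and Heyde (1987) are included. The benchmark is the Gaussian quasi-score
$$\bar g(t,y,x;\theta)=\tfrac12\big(h(x;\theta)[y-x]-t\operatorname{tr}(hc)(x;\theta)\big).$$

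**Definition 2.2.** The function $g$ in (1.2) is *efficient* if, for every $\theta$,
$$n\sum_{i=1}^n\mathbb E_\theta\Big(|g-\bar g|^2(1/n,X_i^n,X_{i-1}^n;\theta)\ \Big|\ X_{i-1}^n\Big)\longrightarrow0$$
in $\mathbb P_\theta$-probability. A base is efficient if some choice of weights makes $g$ efficient. ⋄

The choice of version of $G_n$ is absorbed in the weights. For smooth $g$ and $d=p=1$, Taylor expansion reduces the definition to the conditions $\partial_yg(0,x,x;\theta)=0$ and $\partial_y^2g(0,x,x;\theta)=\partial_\theta b^2/b^4$ of Jakobsen and Sørensen (2017). Our lower bounds refer to Definition 2.2.

## 3 Main Results

### 3.1 General Bases

**Theorem 3.1.**

(i) Every efficient base has $N\ge d+p$, even if it is allowed to depend on $n$.

(ii) There is an efficient base with $N=d+p$, not depending on $n$, of the form $f(y;\theta)=(y,u(y;\theta))$ with $u(\cdot\,;\theta)\in C^{1,\alpha}$ for all $\alpha<1$.

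(iii) Suppose that for some $x$ the matrices $h^k(x;\theta)$, $k\le p$, $\theta\in\Theta$, span the symmetric matrices. Then every efficient base that does not depend on $\theta$ has $N\ge J$. ⋄

### 3.2 Smooth Bases

Lemma 5.4 supplies a non-zero polynomial $P$, depending only on $d$ and $p$, in the entries of $h$ and finitely many of their $x$-derivatives. It defines what we mean by a generic analytic model.

**Assumption 3.2.** The matrix $c$ is real analytic in $(x,\theta)$, and for each $\theta$ there is an $x$ at which $P\neq0$. ⋄

By analyticity, $P\ne0$ then holds at almost every $x$.

**Theorem 3.3.** Suppose that Assumption 3.2 holds.

(i) If $f$ is efficient and $f(\cdot\,;\theta)$ is smooth on a non-empty open set for some $\theta$, then $N\ge N^*$.

(ii) There is a bounded efficient base with $N=N^*$ such that each $f(\cdot\,;\theta)$ is analytic off a closed null set.

(iii) There is a bounded efficient base with $N=N^*+1$ that is smooth on all of $\mathbb R^d\times\Theta$. ⋄

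Part (i) needs no analyticity, provided that $P\neq0$ on a dense set of $x$. We do not know whether (ii) holds for non-analytic models, or whether the extra function in (iii) can be removed.

### 3.3 Estimators

As usual, a $G_n$-estimator is a measurable solution of $G_n(\theta)=0$, whenever a solution exists.

**Theorem 3.4.** For the bases of Theorem 3.1(ii) and Theorem 3.3(ii)–(iii), the weights can be chosen so that a consistent $G_n$-estimator exists and every consistent $G_n$-estimator satisfies
$$\sqrt n(\hat\theta_n-\theta_0)\longrightarrow\mathcal I(\theta_0)^{-1/2}Z$$
stably in distribution. ⋄

*Remark 3.5.* The gap between $d+p$ and $N^*$ concerns exact efficiency with a base that is fixed as $n$ grows. Replacing $u$ by its smooth approximations $u_m$ in the proof of Theorem 3.1(ii) gives efficient smooth bases of size $d+p$ that change with $n$. ∘

## 4 Examples

The table compares the three minimal sizes.

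| $(d,p)$ | $(1,1)$ | $(2,1)$ | $(3,1)$ | $(3,2)$ | $(10,1)$ | $(10,4)$ |
|---|---|---|---|---|---|---|
| $d+p$ | 2 | 3 | 4 | 5 | 11 | 14 |
| $N^*$ | 2 | 3 | 5 | 6 | 33 | 52 |
| $J$ | 2 | 5 | 9 | 9 | 65 | 65 |

First, let $c(x;\theta)^{-1}=I-\sum_k\theta_kh^k(x)$, where $\theta$ is near zero and the entries of the $h^k$ are trigonometric polynomials. Any finite set of derivatives of $h$ at a point can be prescribed in this way. Once the degree is large enough, Assumptions 2.1 and 3.2 therefore hold for all coefficients outside a proper algebraic set.

Next, let $c(x;\theta)=\sigma^2(x;\theta)I$ and $p=1$. Then $h=\eta(x;\theta)I$ for a scalar function $\eta$, and (1.4) is solved by $f(y)=(y,|y|^2/2)$ and $A=\eta\,(-x^*,1)$. This smooth base has size $d+1$. Thus genericity cannot be dropped from Theorem 3.3(i) when $d\ge3$.

## 5 Proofs

Throughout this section, $t=1/n$.

### 5.1 Proofs of the Main Theorems

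**Lemma 5.1.** Let $g$ be efficient, and fix $\theta$.

(i) The functions
$$\varphi_n(x)=\int_{|\zeta|\le2}\big|n(g-\bar g)(t,x+\sqrt t\,\zeta,x;\theta)\big|^2\,d\zeta$$
tend to zero in Lebesgue measure on bounded sets. This also holds if the base depends on $n$.

(ii) If $f(\cdot\,;\theta)$ is smooth on a non-empty open set, then (1.4) holds on a non-empty open subset, with a smooth matrix function $A$. ⋄

For the next lemma, put
$$F=A(t,x;\theta)\big(f(y;\theta)-f(x;\theta)\big),\qquad R=F-\tfrac12h(x;\theta)[y-x],\qquad w=1+t^{-3/2}|y-x|^3.$$

**Lemma 5.2.** Suppose that the following hold for $\theta,\theta'$ in each compact, convex $K$.

(a) We have $|F|\le Ct^{-1}(1+|y-x|)$. For each $(x,\theta)$ and almost every $y$, $F$ is continuous at $(y,\theta)$ as a function of these two variables.

(b) For $|y-x|\le t^{1/3}$,
$$|R|\le t\,\varepsilon_n(x;\theta)\,w,\qquad |R(\theta)-R(\theta')|\le Ct^{3/4}|\theta-\theta'|\,w.$$
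Here $\varepsilon_n\le C$ is continuous in $\theta$, and for every $\theta_0$ and almost every $x$ it tends to zero as $n\to\infty$ and $\theta\to\theta_0$.

Then $g$ is efficient, and the conclusions of Theorem 3.4 hold. ⋄

**Lemma 5.3.** For a symmetric matrix function $H$ on $\mathbb R^d$, let $\|H\|=\sup|H|+\operatorname{Lip}(H)$. There are increasing Borel sets $E_m$ whose union has null complement, constants $L_m$, and a *linear* map $H\mapsto u$, bounded from $\|\cdot\|$ to $C^{1,\alpha}(\mathbb R^d)$ for each $\alpha<1$, such that
$$\big|u(y)-u(x)-Du(x)(y-x)-\tfrac12H(x)[y-x]\big|\le\|H\|\big(2^{2-m}|y-x|^2+L_m|y-x|^3\big)$$
for $x\in E_m$ and all $y$. ⋄

**Lemma 5.4.** There is a non-zero polynomial $P$ in the entries of $h$ and finitely many of their $x$-derivatives with the following properties at any point $(x_0,\theta_0)$ where $P\ne0$.

(i) If $N<pJ/(p+1)$, then (1.4) with $\theta=\theta_0$ has no smooth solution near $x_0$.

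(ii) If $h$ is analytic and $N=N^*$, then (1.4) has a solution that is analytic in $(x,\theta)$ near $(x_0,\theta_0)$. ⋄

**Proof of Theorem 3.1.** Let $e_0=0$, and let $e_1,\dots,e_d$ be the unit vectors. By Lemma 5.1(i) and translation invariance of Lebesgue measure, there is a subsequence along which $\varphi_n(x+\sqrt t\,e_\mu)\to0$ for almost every $x$ and $\mu=0,\dots,d$. Fix such an $x$ at which Assumption 2.1(ii) holds.

Let $\mathcal V_n$ be spanned by $1$ and the coordinates of $\zeta\mapsto f(x+\sqrt t\,\zeta;\theta)$ on the unit ball. The $L^2$-distance from each polynomial $h^k(x;\theta)[\zeta-e_\mu]$ to $\mathcal V_n$ tends to zero. Together with $1$, these polynomials span $p$ independent quadratic forms. They also span all affine functions, because a combination of the $h^k$ is invertible. Hence $N+1\ge\dim\mathcal V_n\ge d+p+1$ for large $n$, which proves (i).

For (iii), finitely many parameter values give matrices that span the symmetric matrices on an open set of $x$. The space $\mathcal V_n$ is the same for all these values, so it approximates all polynomials of degree at most two. Hence $N\ge J$.

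For (ii), let $u^k(\cdot\,;\theta)$ be the image of $h^k(\cdot\,;\theta)$ in Lemma 5.3. Choose $m=m(n)\to\infty$ so slowly that $L_m\sqrt t\to0$, and put
$$f=(y,u),\qquad A(t,x;\theta)=\mathbf 1_{E_m}(x)\,\big(-Du(x;\theta),\ I_p\big).$$
Condition (a) of Lemma 5.2 holds because $u$ is Lipschitz in $(y,\theta)$. The first bound in (b) holds with $\varepsilon_n=C(2^{-m}+L_m\sqrt t)$ on $E_m$ and $\varepsilon_n=C$ elsewhere. The second follows by linearity, since $\|h(\cdot\,;\theta)-h(\cdot\,;\theta')\|\le C|\theta-\theta'|$. □

**Proof of Theorem 3.3.** Part (i) follows from Theorem 3.1(i) and Lemmas 5.1(ii) and 5.4(i).

For (ii), cover the open set $\{P\ne0\}\subseteq\mathbb R^d\times\Theta$ by countably many open balls $B_j$, each with an analytic solution of (1.4) near its closure. Rescale each solution so that $|f|\le1$. Use the $j$th solution on $O_j=B_j\setminus\bigcup_{i<j}\bar B_i$, and put $f=0$ outside $O=\bigcup_jO_j$. The section of a sphere at fixed $\theta$ is a null set, so every such section of $O$ has null complement.

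Choose $\chi_m\in C_c^\infty(O)$ with values in $[0,1]$, eventually equal to one on each compact subset of $O$. With weights $\chi_mA$, (1.4) gives constants $\rho_m>0$ and $L_m$ such that $|F|\le L_m$ everywhere and
$$|F-\tfrac12\chi_mh[y-x]|\le L_m|y-x|^3,\qquad|\partial_\theta F|\le L_m|y-x|^2$$
for $|y-x|\le\rho_m$. Let $m=m(n)\to\infty$ so slowly that eventually $t^{1/3}\le\rho_m$ and $L_m\le t^{-1/4}$. Lemma 5.2 applies with $\varepsilon_n=C(1-\chi_m)+t^{1/4}$.

For (iii), choose smooth $\psi_j\ge0$, positive exactly on $O_j$, such that $\psi_j$ and $\psi_jf$ have $C^j$-norm at most $2^{-j}$. Put $\psi=\sum_j\psi_j$. Then $\tilde f=(\psi,\psi f)$ is smooth and bounded. On $O$, the weights $\tilde A=\psi^{-1}(-Af,A)$ satisfy
$$\tilde A(x)\big(\tilde f(y)-\tilde f(x)\big)=\frac{\psi(y)}{\psi(x)}A(x)\big(f(y)-f(x)\big).$$
Hence $(\tilde A,\tilde f)$ solves (1.4) on $O$, and the same cut-off argument applies. □

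**Proof of Theorem 3.4.** The hypotheses of Lemma 5.2 were verified above for all three bases. □

### 5.2 Proofs of Main Lemmas

**Proof of Lemma 5.1.** By Definition 2.2 and the lower bound in (A.1), the average $n^{-1}\sum_i\min\{1,\varphi_n(X_{i-1}^n)\}$ tends to zero in probability, and hence in mean. The densities of $X_s$, $1/2\le s\le1$, are uniformly bounded below on bounded sets. This proves (i).

For (ii), put $m=N+1$. Let $V_j(x)\subseteq\mathbb R^N$ be spanned by the derivatives of $f$ at $x$ of orders $1,\dots,j$, with $V_0=0$. By lower semicontinuity of rank, there is a ball on which $V_0,\dots,V_m$ have constant dimensions. There, $V_j=V_{j+1}$ for some $j\le N$. The bundle $V_j$ is then closed under differentiation, so it is a constant subspace $V$. It follows that $V_m(x)=V$ and $f(y)-f(x)\in V$ on the ball.

Along a subsequence, $\varphi_n(x)\to0$ for almost every $x$ in the ball. For such $x$ and each $k$, there are $v_n\in V$ with
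$$v_n^*f(x+\sqrt t\,\zeta)\longrightarrow\tfrac12h^k(x)[\zeta]$$
in $L^2(|\zeta|\le1)$ modulo constants. Since $V_m(x)=V$, the Taylor polynomial of degree $m$ of the left side has norm at least $C_x^{-1}t^{m/2}|v_n|$. The remainder has norm at most $C_xt^{(m+1)/2}|v_n|$. The Taylor polynomials therefore have the same limit, which gives $tv_n^*\partial_\mu f(x)\to0$ and $tv_n^*\partial_\mu\partial_\nu f(x)\to h^k_{\mu\nu}(x)$.

The range of a linear map is closed, so (1.4) is solvable for $A$ at $x$. The coefficient matrix has constant rank $\dim V_2$. Its Moore–Penrose inverse thus gives a smooth $A$ that solves (1.4) almost everywhere on the ball, and hence everywhere on it. □

**Proof of Lemma 5.2.** By (A.1) and (a), the region $|y-x|>t^{1/3}$ contributes less than any power of $t$ to the conditional moments below. The event $\Omega_n$ that no observed increment exceeds $t^{1/3}$ has probability tending to one.

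Let $\delta_n\to0$, and put $\bar\varepsilon_n(x)=\sup_{|\theta-\theta_0|\le\delta_n}\varepsilon_n(x;\theta)$. This function is bounded and tends to zero almost everywhere. By (A.1) and dominated convergence,
$$\frac1n\sum_i\mathbb E_{\theta_0}\bar\varepsilon_n(X_{i-1}^n)\longrightarrow0.\tag{5.1}$$
Since $g=F-\mathbb E_\theta(F\mid x)$, (A.3) gives $g-\bar g=R-\mathbb E_\theta(R\mid x)+O(t^2)$. Thus (b) and (5.1) imply that $g$ is efficient. By orthogonality of martingale increments and Lemma A.1, they also imply that $\sqrt n\,G_n(\theta_0)\to\mathcal I(\theta_0)^{1/2}Z$ stably.

Put $u=\sqrt n(\theta-\theta_0)$. We claim that, uniformly for $|\theta-\theta_0|\le\delta_n$,
$$\sqrt n\,G_n(\theta)=\sqrt n\,G_n(\theta_0)-\mathcal I(\theta_0)u+(1+|u|)\,o_P(1).\tag{5.2}$$
Let $\tilde F_i(\theta)$ be $F\mathbf 1_{\{|y-x|\le t^{1/3}\}}$ evaluated at $(X_i^n,X_{i-1}^n)$. On $\Omega_n$ we have $\sqrt n\,G_n=M_n+D_n+o(1)$, where
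$$M_n(\theta)=\sqrt n\sum_i\big(\tilde F_i(\theta)-\mathbb E_{\theta_0}(\tilde F_i(\theta)\mid X^n_{i-1})\big),\qquad D_n(\theta)=\sqrt n\sum_i(\mathbb E_{\theta_0}-\mathbb E_\theta)(\tilde F_i(\theta)\mid X^n_{i-1}).$$

By (A.3), the quadratic part of $F$ contributes
$$\frac1{2\sqrt n}\sum_i\operatorname{tr}\big(h(\theta)(c(\theta_0)-c(\theta))\big)(X_{i-1}^n)+o(1)=-\mathcal I(\theta_0)u+(1+|u|)\,o_P(1)$$
to $D_n$. By (A.2), the contribution of $R$ is at most $C(1+|u|)\,n^{-1}\sum_i\bar\varepsilon_n(X^n_{i-1})$, which is controlled by (5.1).

For $q>\max(p,2)$, Burkholder's inequality and (b) give $\|M_n(\theta)-M_n(\theta')\|_q\le Cn^{-1/4}|u-u'|$. By Kolmogorov's chaining bound, the supremum of $|M_n(\theta)-M_n(\theta_0)|$ over $|u|\le\min(2^j,\sqrt n\,\delta_n)$ has $L^q$-norm at most $Cn^{-1/4}2^j$. Summing over the $O(\log n)$ relevant values of $j$ yields
$$\sup\frac{|M_n(\theta)-M_n(\theta_0)|}{1+|u|}=O_P(n^{-1/4}\log n).$$
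This proves (5.2).

The law of $X_t$ given $X_0=x$ has a density and is weakly continuous in $\theta$. Hence (a) and (A.1) make $\mathbb E_\theta(F\mid x)$ continuous in $\theta$, and by (b), $G_n$ is continuous on $\Omega_n$. Take $\delta_n=n^{-1/4}$. By (5.2), with probability tending to one, $u^*G_n(\theta)<0$ on the sphere $|\theta-\theta_0|=\delta_n$. Brouwer's theorem then gives a root inside the sphere, and a root can be selected measurably from the closed zero set.

Finally, for any consistent $G_n$-estimator, choose $\delta_n\to0$ with $\mathbb P_{\theta_0}(|\hat\theta_n-\theta_0|\le\delta_n)\to1$. Then (5.2) gives $\sqrt n(\hat\theta_n-\theta_0)=\mathcal I(\theta_0)^{-1}\sqrt n\,G_n(\theta_0)+o_P(1)$. □

**Proof of Lemma 5.3.** Let $\eta_m=2^{-m-3}$. Choose $\psi_m\in C_c^\infty((-\frac12,\frac12)^d)$ equal to one on $[-\frac12+\eta_m,\frac12-\eta_m]^d$. For mesh sizes $\delta_m\le1$ to be chosen, put $u_0=0$, $r_m=H-D^2u_m$ and $u_m=u_{m-1}+v_m$, where
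$$v_m(y)=\tfrac12\sum_{\xi\in\delta_m\mathbb Z^d}\psi_m\big((y-\xi)/\delta_m\big)\,r_{m-1}(\xi)[y-\xi].$$
This is linear in $H$, so assume that $\|H\|\le1$. On the grid cube with centre $\xi$,
$$|D^jv_m|\le K_m\delta_m^{2-j}|r_{m-1}(\xi)|,\qquad j\le3,\tag{5.3}$$
where $K_m\ge1$ depends only on $\psi_m$. By induction, $\|r_m\|$ and $\sup|D^3u_m|$ have a bound $L_m$ that depends on $\delta_1,\dots,\delta_m$ but not on $H$.

Put $\rho_m=\eta_m\delta_m$. The *core* of a cube consists of its points at distance at least $\rho_m$ from its boundary. On the core, $r_m=r_{m-1}-r_{m-1}(\xi)$, so $|r_m|\le\sqrt d\,\delta_mL_{m-1}$. With $\rho_0=1$, we can therefore choose $\delta_m$ successively, independently of $H$, so small that

- $|r_m|\le2^{-m}/K_{m+1}$ on the cores, and $\sqrt d\,\delta_m\le\rho_{m-1}$;
- $|v_m|\le2^{-m}\rho_{m-1}^2$ and $|Dv_m|\le2^{-m}\rho_{m-1}$;
- the $C^{1,m/(m+1)}$-norm of $v_m$ is at most $2^{-m}$.

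Then $u=\sum_mv_m$ has the stated regularity.

Let $E_m$ consist of the points that, for every $j\ge m$, lie at distance at least $3\rho_j$ from the boundaries of the cubes of level $j$. Level $j$ excludes a proportion at most $6d\eta_j$ of each of its cubes. By the Borel–Cantelli lemma, $\bigcup_mE_m$ has null complement.

Let $x\in E_m$ and $j>m$. Any cube of level $j$ that comes within distance $\rho_{j-1}$ of $x$ has its centre in a core of level $j-1$. By (5.3), $|D^2v_j|\le2^{1-j}$ on that cube. Therefore
$$|v_j(y)-v_j(x)-Dv_j(x)(y-x)|\le3\cdot2^{-j}|y-x|^2$$
for $|y-x|\le\rho_{j-1}$. For larger $|y-x|$, the same inequality follows from the bounds on $v_j$ and $Dv_j$. Sum over $j>m$, and add Taylor's formula for $u_m$, using $|r_m(x)|\le2^{-m}$. □

**Proof of Lemma 5.4.** Subscripts on $A$, $f$ and $z=(A,f)$ denote $x$-derivatives. Greek indices run up to $d$, and the indices $i,j,l,m$ up to $d-1$. We take $P=P_0P_1P_2$. Here $P_0$ is $\det h^1$ times the Gram determinant of $h^1,\dots,h^p$, $P_1$ comes from Lemma A.3, and $P_2$ is constructed next. A factor is set to one when it is not needed.

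*Part (i).* Padding with zeros, we may take the largest $N<pJ/(p+1)$. From (1.4) we get $A_\mu f_\nu=-h_{\mu\nu}$, so $Df$ has rank $d$. After permuting coordinates, $f=(f',f'')$ with $Df'$ an invertible $d\times d$ matrix. Split $A=(A',A'')$ accordingly. Eliminating $A'$ gives
$$h_{\mu\nu}=A''\big(f''_{\mu\nu}-Df''(Df')^{-1}f'_{\mu\nu}\big).$$
Thus the $p(J-d)\binom{q+d}d$ derivatives of $h$ of order at most $q$ are fixed rational functions of
$$N\binom{q+2+d}d+p(N-d)\binom{q+d}d$$
variables. Since $N+p(N-d)<p(J-d)$, there are more functions than variables for large $q$. The functions then satisfy a non-trivial polynomial relation $P_2=0$.

*Part (ii).* Let $N=N^*$, $s=J-N$, $x_0=0$ and $H=h(0;\theta_0)$. If $s=0$, the monomials solve (1.4). Otherwise we solve the equations on the hyperplane $\Sigma=\{x_d=0\}$ and then extend the solution. The parameter $\theta$ is carried along as an analytic variable.

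If $(A,f)$ solves (1.4) for $h(\epsilon x;\theta)$, then $(A(x/\epsilon),\epsilon^2f(x/\epsilon))$ solves it for $h$. We may therefore assume that $h-H$ is as small as we please on the complex unit polydisc, for complex $\theta$ near $\theta_0$. Surjective maps $\Lambda$ are inverted by $\Lambda^*(\Lambda\Lambda^*)^{-1}$, without complex conjugation. This inverse is holomorphic near a real surjective map and preserves real values. Put $\alpha_\mu=Af_\mu$.

*The case $0<s<d$.* Put $\beta_{\mu\nu}=Af_{\mu\nu}-h_{\mu\nu}$ and
$$\Lambda_1(\dot A,\dot v)=\big(A\dot v,\ \dot Af_\mu,\ \dot Af_{ij},\ \dot Af_{id}-A_i\dot v\big).$$
Start from the polynomials of Lemma A.3. On $\Sigma$, keep $f$ fixed and regard $A$ and $v=f_d$ as the unknowns. Define corrections by
$$\Lambda_1(\dot A,\dot v)=-(0,\alpha_\mu,\beta_{ij},\beta_{id}).$$
Differentiating $A\dot v=0$ gives $A\dot v_i=-A_i\dot v$. After correction, therefore, $\alpha_i=\beta_{ij}=0$, $\alpha_d=\dot A\dot v$ and $\beta_{id}=\dot A\dot v_i$. Lemma A.2 applies with $o=1$ and $\varepsilon_0\le C(\rho+\rho^{-1}\sup|h-H|)$. Taking first $\rho$ and then $h-H$ small, we obtain $\alpha_\mu=\beta_{i\mu}=0$ on $\Sigma$ near the origin, with $\Lambda_1$ still onto.

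Off $\Sigma$, impose
$$\beta_{dd}=0,\qquad\partial_d\alpha_\mu=\beta_{\mu d},\qquad\partial_d\beta_{ij}=\partial_i\beta_{jd}\ \ (i\le j),\qquad\partial_d\beta_{id}=\partial_i\beta_{dd}.$$
Third derivatives cancel, and these equations read
$$\Lambda_1(A_d,f_{dd})=\big(h_{dd},\ -h_{\mu d},\ A_if_{jd}+\partial_dh_{ij}-\partial_ih_{jd},\ \partial_dh_{id}-\partial_ih_{dd}\big).$$
Inverting $\Lambda_1$ gives a system in Cauchy–Kovalevskaya form, of order one in $A$ and two in $f$. Its analytic solution, with the data just constructed, satisfies successively $\beta_{id}=0$, $\beta_{ij}=0$ and $\alpha_\mu=0$. This is (1.4).

*The case $s\ge d$.* For pairs $z=(A,f)$ and $\dot z=(\dot A,\dot f)$, let $\langle z,\dot z\rangle=A\dot f+\dot Af\in\mathbb R^p$. Put
$$\gamma_{\mu\nu}=\langle z_\mu,z_\nu\rangle+2h_{\mu\nu},\qquad\tau_i=A_if_d+h_{id},$$
$$\Lambda_2\dot z=\big(A\dot f,\ A_i\dot f,\ \langle\dot z,z_\mu\rangle,\ \langle\dot z,z_{ij}\rangle\big).$$
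On $\Sigma$ we require $\alpha_i=\gamma_{ij}=0$, together with
$$\alpha_d=\tau_i=\gamma_{\mu d}=0,\qquad\langle z_d,z_{ij}\rangle=\partial_dh_{ij}-\partial_ih_{jd}-\partial_jh_{id}.\tag{5.4}$$
The last equation is equivalent to $\partial_d\gamma_{ij}=\partial_i\gamma_{jd}+\partial_j\gamma_{id}$.

Start from the polynomial of Lemma A.4. Omit the block $\langle\dot z,z_d\rangle$ from $\Lambda_2$, and define corrections on $\Sigma$ by
$$A\dot f=0,\qquad2A_i\dot f=\alpha_i,\qquad\langle\dot z,z_i\rangle=0,\qquad2\langle\dot z,z_{ij}\rangle=\gamma_{ij}.$$
The first and third equations give $A\dot f_i=\dot Af_i=-A_i\dot f$ and $\langle\dot z_j,z_i\rangle=-\langle\dot z,z_{ij}\rangle$. After correction, therefore, $\alpha_i=\dot A\dot f_i$ and $\gamma_{ij}=\langle\dot z_i,\dot z_j\rangle$. Lemma A.2 applies with $o=2$ and $\varepsilon_0\le C(\rho+\rho^{-2}\sup|h-H|)$. It yields $\alpha_i=\gamma_{ij}=0$ on $\Sigma$, with an arbitrarily small change in the derivatives of order at most two.

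The equations (5.4) are algebraic in $z_d$. They hold at the origin for the data of Lemma A.4, and their derivative in $z_d$ is $\Lambda_2$, up to a factor two in one block. The implicit function theorem gives an analytic solution $z_d$ along $\Sigma$, with $\Lambda_2$ still onto.

Off $\Sigma$, impose $\partial_d\alpha_d=\partial_d\tau_i=\partial_d\gamma_{\mu d}=0$ and
$$\partial_d^2\gamma_{ij}+\partial_i\partial_j\gamma_{dd}-\partial_d\partial_i\gamma_{jd}-\partial_d\partial_j\gamma_{id}=0.$$
The left side equals $2\langle z_{id},z_{jd}\rangle-2\langle z_{dd},z_{ij}\rangle$ plus derivatives of $h$. So the equations prescribe $\Lambda_2z_{dd}$ as an analytic function of $(x,\theta,z_\mu,z_{i\mu})$, and the Cauchy–Kovalevskaya theorem applies again.

The solution has $\alpha_d=\tau_i=\gamma_{\mu d}=0$. Hence $\partial_d^2\gamma_{ij}=0$ with zero Cauchy data, so $\gamma_{ij}=0$. Next, $\partial_d\alpha_i=\partial_i\alpha_d+\gamma_{id}-2\tau_i=0$, so $\alpha_i=0$. Finally,
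$$2(Af_{\mu\nu}-h_{\mu\nu})=\partial_\mu\alpha_\nu+\partial_\nu\alpha_\mu-\gamma_{\mu\nu}=0.\qquad\square$$

## Appendix A: Auxiliary Results

**Lemma A.1.** Let $\pi_\theta(t,x,y)$ be the transition density. Uniformly for $0<t\le1$ and $\theta,\theta'\in K$,
$$C^{-1}t^{-d/2}e^{-C|y-x|^2/t}\le\pi_\theta\le Ct^{-d/2}e^{-|y-x|^2/(Ct)},\tag{A.1}$$
$$|\pi_\theta-\pi_{\theta'}|\le C(\sqrt t+|\theta-\theta'|)\,t^{-d/2}e^{-|y-x|^2/(Ct)},\tag{A.2}$$
$$\mathbb E_\theta\big((X_t-x)(X_t-x)^*\mid X_0=x\big)=t\,c(x;\theta)+O(t^2).\tag{A.3}$$
Moreover, $\sqrt n\sum_i\bar g(1/n,X_i^n,X_{i-1}^n;\theta_0)\to\mathcal I(\theta_0)^{1/2}Z$ stably. ⋄

These facts are known. The bounds (A.1) are due to Aronson (1967). The density $\pi_\theta$ differs from that of $\mathcal N(x+ta(x),tc(x;\theta))$ by at most $\sqrt t$ times an upper bound of the form (A.1), by Gobet and Labart (2008) with one Euler step. Differentiating this normal density in $\theta$ gives (A.2). Itô's formula gives (A.3).

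For the limit theorem, see Genon-Catalot and Jacod (1993). Its stable form follows from Theorem IX.7.28 of Jacod and Shiryaev (2003). Indeed, the summands have conditional means $O(n^{-3/2})$, conditional covariances $O(n^{-3/2})$ with the Wiener increments, and conditional fourth moments $O(n^{-2})$, while the sum of their conditional covariance matrices tends to $\mathcal I(\theta_0)$.

In the next lemma, $\mathbb D_r$ is the complex polydisc of radius $r$, and $j^oz$ lists the derivatives of $z$ of orders $0,\dots,o$.

**Lemma A.2.** Let $o\in\{1,2\}$ and $\rho\le1/2$. Let $z^0$ be holomorphic on $\mathbb D_{2\rho}$, and let $E$ be a holomorphic differential operator. Suppose that each holomorphic $z$ on $\mathbb D_r$, $r\le2\rho$, with $|j^o(z-z^0)|\le\eta$ is assigned a holomorphic correction $\dot z$ such that, pointwise,
$$|\dot z|\le C|E(z)|,\qquad|E(z+\dot z)|\le C\,|j^{o-1}\dot z|\,|j^1\dot z|.$$
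If $\varepsilon_0=\rho^{-o}\sup|E(z^0)|$ is below a threshold independent of $\rho$, then repeated correction converges on $\mathbb D_\rho$ to a solution of $E(z)=0$ with $|j^o(z-z^0)|\le C'\varepsilon_0$. ⋄

**Proof.** Let $\rho^o\varepsilon_n$ be the supremum of $|E|$ after $n$ steps, on the polydisc of radius $\rho(1+2^{-n})$. Cauchy's estimates on the next polydisc give $|j^o\dot z|\le C_14^n\varepsilon_n$ and $\varepsilon_{n+1}\le C_14^n\varepsilon_n^2$. Suppose that $8C_1\varepsilon_0\le1$ and $2C_1\varepsilon_0\le\eta$. By induction, $\varepsilon_n\le8^{-n}\varepsilon_0$, and the corrections to $j^oz$ sum to at most $2C_1\varepsilon_0$. □

In the last two lemmas, $H^1,\dots,H^p$ are linearly independent symmetric matrices, $N=N^*$ and $s=J-N$. Thus $ps\le N$ and $d+p\le N$. The notation is that of the proof of Lemma 5.4, with $h\equiv H$.

**Lemma A.3.** Let $0<s<d$. There is a non-zero polynomial $P_1$ such that, if $P_1(H)\ne0$, then in suitable linear coordinates there are polynomials $A,f$ with $\alpha_\mu,\beta_{\mu\nu}=O(|x|^2)$ and $\Lambda_1$ onto at the origin. ⋄

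**Proof.** Fix $\xi=(1,2,\dots,d)^*$. We look for a space $S$ of symmetric matrices of codimension $s$ containing the $H^k$, and symmetric 3-tensors $T^k$ whose contractions $T^kv$ with all vectors $v$ lie in $S$. With $\mathcal K=S^\perp$, we require the linear map
$$(\lambda_k,B_k)_{k\le p}\longmapsto\Big(\sum_k\big(-H^kB_k\xi,\ \lambda_kH^k+T^kB_k\xi\big),\ (B_k[\xi])_{k\le p}\Big)\tag{A.4}$$
to be injective on $(\mathbb R\times\mathcal K)^p$.

*This suffices.* Identify row vectors of length $N$ with $\mathbb R^d\times S$, and let $f_\mu$ and $f_{\mu\nu}$ be the coordinate functionals. Give $A$ the rows $(0,H^k)$ and $A_\mu$ the rows $(-H^ke_\mu,T^ke_\mu)$. Choose $f_{\lambda\mu\nu}$ with $Af_{\lambda\mu\nu}=-T_{\lambda\mu\nu}$. With these Taylor coefficients, $\alpha$, $\beta$ and their first derivatives vanish at the origin.

Now use coordinates with $x_d=\xi^*x$, and consider a vanishing linear combination of the components of $\Lambda_1$. Varying row $k$ of $\dot A$ shows that the coefficients of $\dot Af_\mu$ vanish, and that those of $\dot Af_{i\mu}$ form a matrix $B_k\in\mathcal K$ with $B_k[\xi]=0$. Varying $\dot v$ then gives an element of the kernel of (A.4). So the combination is trivial, and $\Lambda_1$ is onto.

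*One example.* Let $M=N-d$, and note that $M\ge d$ because $s<d$. For generic $\ell_1,\dots,\ell_M\in\mathbb R^d$, let $S$ be the span of the $\ell_r\ell_r^*$. We claim the following.

1. The matrices $\ell_r\ell_r^*$ are independent, and so are the $sd$ linear conditions stating that a symmetric 3-tensor has its contractions in $S$.
2. The map $B\mapsto B\xi$ is injective on $\mathcal K$, and $B[\xi]$ is not identically zero there. Hence $\mathcal B=\{B\xi:B\in\mathcal K,\ B[\xi]=0\}$ has dimension $s-1$.
3. Any $d$ of the $\ell_r$ are independent, and any $s-1$ of them restrict to a basis of linear forms on $\mathcal B$.

These conditions are Zariski open, so it is enough to see that each can hold. The vectors in $\{\pm1\}^{s+1}\times\mathbb R^{d-s-1}$ generate the space $S$ for which $\mathcal K$ is spanned by the quadratic forms $y_\mu^2-y_{s+1}^2$, $\mu\le s$. The $sd$ cubics $y_\nu(y_\mu^2-y_{s+1}^2)$ are independent, which gives 1, and 2 is immediate for this $\mathcal K$. For 3, generic $\ell_r$ span $\mathbb R^d$, so some $s-1$ of them restrict to a basis. By symmetry in the $\ell_r$, any prescribed $s-1$ do so generically.

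Write $s-1=n_k+n_k'$ for $k\le p$, where $\sum_kn_k=\min\{d,p(s-1)\}$ and both terms are non-zero for at most one $k$. Then $\sum_kn_k'\le M-p$. In $\{1,\dots,M\}$, choose pairwise disjoint sets $I_k$ of sizes $n_k$ and pairwise disjoint sets $I_k'$ of sizes $n'_k$, with $I_k\cap I_k'=\emptyset$. Put
$$H^k=\sum_{r\in I_k}\ell_r\ell_r^*,\qquad T^k=\sum_{r\in I_k'}\ell_r^{\otimes3}.$$
By 3, the space $\{(-H^kv,T^kv):v\in\mathcal B\}$ has the basis $(\ell_r,0)$, $r\in I_k$, and $(0,\ell_r\ell_r^*)$, $r\in I'_k$. These $p$ spaces are independent, and this persists under small perturbations of the $H^k$. They stay inside $\mathbb R^d\times S'$, where $S'$ is spanned by the $\ell_r\ell_r^*$ with $r\in\bigcup_kI_k'$. Since $\dim S'\le M-p$, a small perturbation within $S$ makes the $H^k$ independent modulo $S'$. Then (A.4) is injective.

*General $H$.* Project a basis of the above $\mathcal K$ orthogonally onto $\{H^1,\dots,H^p\}^\perp$, and let $S(H)$ be the orthogonal complement of the projected matrices. Project the above $T^k$ onto the symmetric tensors with contractions in $S(H)$. By 1, these operations are rational in $H$ and regular at the example. A maximal minor of (A.4) is therefore a rational function of $H$ that does not vanish identically. Let $P_1$ be the product of its numerator and the denominators involved. □

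**Lemma A.4.** Let $s\ge d$, and let $H^1$ be invertible. In suitable linear coordinates there is a polynomial $z$ such that $\alpha_i,\gamma_{ij}=O(|x|^3)$ on $\Sigma$, and such that, at the origin, (5.4) holds and $\Lambda_2$ is onto. ⋄

**Proof.** Put $\kappa=s-d$ and $M=J-(p+1)d$. From $ps\le N$ we get $M\ge(p+1)\kappa\ge0$, so $2p\le d+1$. Since $d=1$ would give $s=0$, we have $d\ge2$ and $p<d$.

*Coordinates.* A non-zero quadratic form has at most two linear factors, up to scale. The linear forms dividing a non-zero member of the span of the $H^k$ thus form a set of dimension at most $p<d$. Hence the restrictions $\bar H^k$ to a generic hyperplane $\Sigma$ are independent, and $\bar H^1$ is invertible. Choose the last axis so that $H^1_{id}=0$. Then $H^1_{dd}\ne0$. If $p\ge2$, a generic choice also gives $(H^p_{id})_i\ne0$, since $(H^1)^{-1}H^p$ is not a multiple of the identity.

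*The row space.* Let $\mathcal Q$ be the space of symmetric $(d-1)\times(d-1)$ matrices, and let $\mathcal P=\mathbb R^{d-1}\times\mathbb R\times\mathcal Q$, which has dimension $J-d$. Complete the $\bar H^k$ to a basis of $\mathcal Q$ by generic matrices $\ell\ell^*$. This takes $(p-1)(d-1)+M-1$ vectors $\ell$. Put $T^1=0$. For $k\ge2$, let $T^k=\sum\ell^{\otimes3}$ over disjoint sets of $d-1$ of these vectors, except that $T^p$ receives only $d-2$ vectors when $M=0$.

The $pd$ elements
$$A^k=(0,0,\bar H^k),\qquad A_i^k=(-\bar H^ke_i,\,-H^k_{id},\,T^ke_i)$$
of $\mathcal P$ are independent. To see this, inspect the third component and then the first. When $M=0$, use also the second component, noting that $(H^p_{id})_i$ lies outside the span of the $d-2$ generic vectors. Their span $U_0$ contains $\mathbb R^{d-1}\times0\times0$.

Let $e=(0,1,0)$. If $\kappa=0$, put $U=\mathcal P$, $u_{11}=e$ and $q_{10}=0$. If $\kappa>0$, then $e$ and the elements $(0,0,\ell\ell^*)$ for the $M-1$ unused vectors form a basis of $\mathcal P/U_0$. From this basis take $\kappa$ disjoint groups $(w_{r0},\dots,w_{rp})$, $r=1,\dots,\kappa$, with $w_{11}=e$. Write the other group members as $w_{rk}=(0,0,q_{rk})$. Put $u_{rk}=w_{rk}-w_{r0}$ for $k\ge1$. Let $U$ be spanned by $U_0$, the $u_{rk}$ and the ungrouped basis elements.

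In both cases $\dim U=N$ and $u_{11}=(0,1,-q_{10})$.

*The Taylor coefficients.* Identify row vectors of length $N$ with $U$, and let $f_i,f_d,f_{ij}$ be the coordinate functionals. Define the remaining rows by
$$A^k_d=\big(-(H^k_{dl})_l,0,0\big)-H^k_{dd}\,u_{11},$$
$$A^k_{ij}=\big(-(T^k_{ijl})_l,0,0\big)-H^k_{dd}(q_{10})_{ij}\,u_{11}+\sum_{r:(r,k)\ne(1,1)}(q_{rk}+q_{r0})_{ij}\,u_{rk}.$$
Reading off coordinates gives
$$Af_\mu=0,\quad A_\mu f_\nu=-H_{\mu\nu},\quad Af_{ij}=H_{ij},\quad A_lf_{ij}=T_{ijl}=-A_{ij}f_l,\quad\langle z_d,z_{ij}\rangle=0.$$
So (5.4) holds, and $\alpha_i$, $\gamma_{ij}$ and their first derivatives along $\Sigma$ vanish at the origin.

The $k$th component of $\Gamma_{ijlm}=\langle z_{ij},z_{lm}\rangle$ is
$$2H^k_{dd}\,q_{10}\otimes q_{10}+2\sum_{r:(r,k)\ne(1,1)}\big(q_{rk}\otimes q_{rk}-q_{r0}\otimes q_{r0}\big).$$
It is symmetric in all four indices, because each $q$ has the form $\ell\ell^*$. The rows of $A$ are independent, and so are the $f_m$. We can therefore choose symmetric third derivatives with $Af_{ijl}=-T_{ijl}$ and $\langle z_{ijl},z_m\rangle=-\Gamma_{ijlm}$. At the origin this gives
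$$\partial_j\partial_l\alpha_i=T_{ijl}+Af_{ijl}=0,\qquad\partial_l\partial_m\gamma_{ij}=\langle z_{ilm},z_j\rangle+\langle z_{jlm},z_i\rangle+2\Gamma_{ijlm}=0.$$

*Surjectivity.* Suppose that a linear combination of the components of $\Lambda_2$ vanishes, with coefficients $\lambda_k,\lambda_k^i,v_k^\mu,B_k^{ij}$ for the four blocks. Varying row $k$ of $\dot A$ shows that the functional $L_k=\sum v_k^\mu f_\mu+\sum B_k^{ij}f_{ij}$ on $\mathcal P$ annihilates $U$.

If $\kappa=0$, then $L_k=0$. Otherwise $L_k$ takes a common value $\sigma_{rk}$ on the $r$th group and is determined by these values. Varying $\dot f$ and reducing modulo $U_0$ gives
$$-2\sum_kH^k_{dd}\,\sigma_{1k}\,u_{11}+2\sum_{(r,k)\ne(1,1)}\sigma_{rk}\,u_{rk}\equiv0.$$
The $u_{rk}$ are independent modulo $U_0$, and $H^1_{dd}\neq0$. So all $\sigma_{rk}$ vanish, and again $L_k=0$. Finally, independence of the $A^k$ and $A_i^k$ gives $\lambda_k=\lambda_k^i=0$. □
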